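# APPROXIMATE CORE DETERMINING CLASSES: STABILITY, CONSTRUCTION AND SELECTION UNDER NOISE

Claude

*Autonomous unpublished manuscript*

A bipartite graph between $d$ unobserved events and finitely many outcomes restricts the distribution of the events through $2^d-2$ inequalities. Luo and Wang identified the irredundant ones. We give a formula for the separation of each inequality, which measures how far it is from being redundant. If the partition connectivity of the model is at least $4\delta>0$, all inequalities with separation at most $\delta$ can be deleted together with error $O(\delta d\log d)$. This order is sharp.

For an arbitrary graph and outcome measure, we construct a system with error $O(\delta d\log d)$ that has at most $d$ more inequalities than the smallest class with error $\delta$. Its right-hand sides may be slightly adjusted. With $n\gtrsim d/\delta$ independent observations, the same holds up to sampling error, with $\delta/2$ as the benchmark. No sparsity or minimum separation is assumed.

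For general linear systems with a known bound on the Farkas multipliers, we remove the sparsity factor from the recovery condition of Luo and Wang and obtain exact recovery. The resulting rate is optimal when that bound is constant.

*Keywords*: Core Determining Class, Inequality Selection, Partition Connectivity, Oracle Inequality

## 1. Introduction.

Suppose that each unobserved event $u\in\mathcal U$ can produce any outcome in a known set $\varphi(u)\subset\mathcal Y$. The distribution of the outcomes then confines the distribution of the events to a polytope, with one inequality for each subset of $\mathcal U$. Even the irredundant inequalities can be exponentially many. Applied work therefore often keeps only some of them, and the information lost in this way is hard to assess (Li and Henry, 2026).

Luo and Wang (2016), henceforth LW, prove two theorems on this problem. Their Theorem 1 describes the irredundant inequalities of a connected graph. Their Theorem 2 treats a general system whose right-hand side is estimated with error $\lambda$. It selects a superset of the $s_0$ irredundant inequalities, of size $O(s_0)$, provided that

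$$K_Ls_0\lambda/c_g\to0. \tag{1.1}$$

Here $K_L$ bounds the Farkas multipliers and $c_g$ is the smallest separation of an irredundant inequality. Both theorems retain every irredundant inequality. Neither says what happens when the nearly redundant ones are deleted. We strengthen both.

(1) We compute every separation in terms of the graph and the outcome measure. Under a quantitative connectivity condition, we prove that the inequalities with separation above $\delta$ describe the polytope up to $O(\delta d\log d)$, where $d=|\mathcal U|$. The bound is sharp, and the case $\delta=0$ is Theorem 1 of LW.

(2) For every graph, we construct a system with this accuracy and at most $s(\delta)+d$ inequalities, allowing a small adjustment of the right-hand sides. Here $s(\delta)$ is the smallest size of a class with error $\delta$. The running time is $s(\delta/d^2)$ times a polynomial in the input size.

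(3) For general systems with known $K_L$, we replace (1.1) by $c_g>2(1+K_L)\lambda$ and recover the irredundant set exactly. A lower bound matches this rate for constant $K_L$.

(4) For graphs with i.i.d. outcomes, we prove a finite-sample version of (2) for $\delta\gtrsim d/n$, with no condition on $s_0$, $K_L$ or $c_g$. In connected models with $d\ge3$, exact recovery needs only $n\gtrsim d/c_g$.

The closest work is LW, its published version Luo and Wang (2017), and Luo, Ponomarev and Wang (2024), who characterize and compute the smallest exact class in models with set-valued predictions. Earlier reductions are due to Galichon and Henry (2011) and Chesher and Rosen (2017). The exact class can also be read from the facet theory of submodular base polytopes (Fujishige, 2005). Grabisch and Tiwary (2026) give compact descriptions of related cores using auxiliary variables, whereas we work in the original coordinates. Clarkson (1993) approximates explicitly listed polytopes with a number of facets that is optimal up to a dimension factor and a logarithm. In our setting the explicit list is exponentially long. We know of no earlier bound for deleting all inequalities of small separation.

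Our tools come from combinatorial optimization. We use weighted forms of the two partition connectivities of Frank, Király and Kriesell (2003), and a feasibility theorem of Fujishige (1984). Chan and Zheng (2010) prove a related identity between a linear program and a minimum over partitions. Splitting a graph into well-connected blocks follows Benczúr and Karger (2015). Our search adapts the idea behind cutset enumeration (Tsukiyama et al., 1980).

Section 2 sets up the model. Section 3 contains the stability theorem and the algorithm. Section 4 treats general systems under noise, and Section 5 treats graphs under noise. Section 6 concludes. All proofs are in the appendices.

## 2. Core Determining Class.

Let $G=(\mathcal U,\mathcal Y,\varphi)$ be a finite bipartite graph with $d\ge2$. Each outcome $y$ has a nonempty set of neighbors $N_y=\varphi^{-1}(y)$. Let $\mu$ be the distribution of the outcomes, with zero masses allowed, and put $f(A)=\mu(\varphi(A))$. By Artstein (1983), the feasible distributions on $\mathcal U$ form the polytope

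$$Q=\{v\in\mathbb R^{\mathcal U}: v(\mathcal U)=f(\mathcal U),\ v(A)\le f(A)\text{ for all }A\subset\mathcal U\}.$$

Call $A$ *proper* if $A\ne\emptyset,\mathcal U$. For a class $\mathcal C$ of proper sets, $Q_{\mathcal C}$ keeps the equality and the inequalities indexed by $\mathcal C$. The set $Q\oplus\varepsilon$ keeps the equality and relaxes every inequality by $\varepsilon$. We write $d_H$ for the Hausdorff distance in the total variation norm $\max_A|v(A)|$.

**Definition 2.1 (Approximate class).** *A class $\mathcal C$ is $\varepsilon$-determining if $Q_{\mathcal C}\subset Q\oplus\varepsilon$. The smallest size of such a class is $s(\varepsilon)$.*

**Definition 2.2 (Separation).** *For a proper set $A$, let*

$$c_A=\sup\{v(A)-f(A): v(\mathcal U)=f(\mathcal U),\ v(C)\le f(C)\text{ for all }C\neq A\}.$$

*For $\delta\ge0$, let $\mathcal S_\delta=\{A:c_A>\delta\}$.*

The class of all proper sets other than $A$ is $\delta$-determining exactly when $c_A\le\delta$. Hence $\mathcal S_\delta$ is the intersection of all $\delta$-determining classes, and $|\mathcal S_\delta|\le s(\delta)$.

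**Comment 2.1.** We do not impose $v\ge0$ separately, since it follows from the inequalities for the sets $\mathcal U\setminus\{u\}$. Imposing it for free would lower $s(\varepsilon)$ by at most $d$.

An outcome $y$ is *inside* $S$ if $N_y\subset S$, and it *meets* $S$ if $N_y\cap S\ne\emptyset$. Let $\mathcal P$ be a partition of a subset of $\mathcal U$, and let $k_y(\mathcal P)$ be the number of parts that $y$ meets. We say that $y$ *crosses* $\mathcal P$ if $k_y(\mathcal P)\ge2$. Let $\operatorname{cr}(\mathcal P)$ be the mass of the crossing outcomes. For a partition of $K$, also let

$$\operatorname{ex}_K(\mathcal P)=\sum_{y\text{ inside }K}\mu(y)\,(k_y(\mathcal P)-1).$$

**Definition 2.3 (Partition connectivities).** *For nonempty $A,K\subset\mathcal U$, let*

$$\kappa(A)=\min_{\mathcal P}\frac{\operatorname{cr}(\mathcal P)}{|\mathcal P|-1},\qquad \omega(K)=\min_{\mathcal P}\frac{\operatorname{ex}_K(\mathcal P)}{|\mathcal P|-1}.$$

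*The minima run over partitions of $A$ and of $K$, respectively, into at least two parts. Both equal $+\infty$ on singletons. The partition connectivity of the model is $\kappa_*=\kappa(\mathcal U)$.*

These definitions make sense for any finite measure $\mu$. The *submodel on $S$* has event set $S$ and keeps only the outcomes inside $S$. We denote its quantities by $f_S$, $\operatorname{cr}_S$, $\kappa_S$ and $\mathcal S_\delta(S)$. For $K\subset S$, the value $\omega(K)$ is the same in the submodel as in the full model.

## 3. Approximate Core Determining Class.

An inequality with small separation can be deleted at little cost while all the others are kept. Deleting many at once is harder, because they may imply one another. In a regular polygon with many sides, every separation is small, so thresholding deletes the whole system. Our main theorem rules this out for well-connected bipartite models. Let $H_d=1+\frac12+\dots+\frac1d$.

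**Theorem 1 (Stability of the Core Determining Class).** *Let $\mu$ be a finite measure and let $\delta\ge0$.*

*(1) For every proper $A$,*
$$c_A=\min\{\kappa(A),\ \omega(\mathcal U\setminus A)\}.$$

*(2) If $\kappa_*>2\delta$, then $\mathcal S_\delta$ is $\varepsilon$-determining with*
$$\varepsilon=\frac{d(H_d+1)}{(1-2\delta/\kappa_*)^2}\,\delta .$$

*(3) For every $d\ge3$ and every sufficiently small $\delta>0$, there is a model with a probability measure and $\kappa_*\ge1/(2d)$ in which $\mathcal S_\delta$ is not $\varepsilon$-determining for any $\varepsilon<(d-1)(H_{d-1}-1)\delta$.*

Thus, as $d\to\infty$ and $\delta/\kappa_*\to0$, the worst-case error is $(1+o(1))\,\delta d\log d$. The bound does not involve the number of outcomes.

**Comment 3.1.** Take $\delta=0$, with $G$ connected and $\mu$ positive. Then $\kappa(A)>0$ means that $A$ is self-connected in the sense of LW. For $|A^c|\ge2$, the condition $\omega(A^c)>0$ means that $B=\varphi(A)^c$ is self-connected and $\varphi^{-1}(B)=A^c$. So $\mathcal S_0$ is the class $\mathcal S_u\cap\mathcal S_y^{-1}$ of LW, together with the irredundant sign constraints. Theorem 1 then reduces to their Theorem 1.

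**Comment 3.2.** Some connectivity is necessary in (2). Place $d\ge3$ events on a cycle and give each adjacent pair an outcome of mass $\delta=1/d$. Then $\kappa_*=1/(d-1)>\delta$, but $\mathcal S_\delta$ is empty.

**Example 1.** Let there be one outcome for each nonempty subset of $\mathcal U$, all equally likely. All $2^d-2$ inequalities are irredundant, so exact methods delete nothing. Here $\kappa_*\ge1/(4d)$, and $\omega(A^c)\le2^{-|A|}$ whenever $|A^c|\ge2$. For $0<\varepsilon\le1/2$, take $\delta=\varepsilon/(4d(H_d+1))$. Then $\mathcal S_\delta$ is $\varepsilon$-determining and has only $d^{O(\log(d/\varepsilon))}$ members.

We now drop the connectivity condition and turn to computation. Call a nonempty set $K$ *solid* if $\omega(K)>\delta$.

**Algorithm 1.** The input is $G$, a probability measure $\mu$, and $\delta>0$.

*Step 1 (blocks).* Start with the single block $\mathcal U$. While some block $P$ has a partition $\mathcal P$ with $\operatorname{cr}_P(\mathcal P)<4\delta(|\mathcal P|-1)$, replace $P$ by the parts of $\mathcal P$.

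*Step 2 (search).* For each block $P$ and nonempty $I\subset P$, define
$$\operatorname{Close}(I)=\{P\setminus K: K\text{ is a maximal solid subset of }P\setminus I\}.$$
Initialize $\mathcal F_P=\bigcup_{u\in P}\operatorname{Close}(\{u\})$. Process each $J\in\mathcal F_P$ once, including those added along the way: for each $u\in P\setminus J$ with $\operatorname{cr}_P(\{J,\{u\}\})>\delta/d$, add the members of $\operatorname{Close}(J\cup\{u\})$. Finally, keep $\mathcal C_P=\{J\in\mathcal F_P:\kappa_P(J)>\delta\}$.

*Step 3 (output).* For each outcome that is not inside a block, delete all but one of its edges. Let $\widetilde f$ be the function $f$ of the resulting graph. Return
$$\widetilde Q=\{v: v(\mathcal U)=1,\ v(C)\le\widetilde f(C)\text{ for all blocks }P\text{ and all }C\in\mathcal C_P\cup\{P\}\}.$$

**Theorem 2 (Construction).** *For every graph, every probability measure $\mu$ and every $\delta>0$, Algorithm 1 has the following properties.*

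*(1) $\mathcal C_P=\mathcal S_\delta(P)$ for every block, and the output has at most $s(\delta)+d$ inequalities.*

*(2) $f-4d\delta\le\widetilde f\le f$, and $d_H(\widetilde Q,Q)\le4d(H_d+1)\delta$.*

*(3) For rational input, the running time is at most $s(\delta/d^2)$ times a polynomial in the input size.*

If $\kappa_*\ge4\delta$, there is one block, and the algorithm returns $\mathcal S_\delta$ with the original right-hand sides.

## 4. A general selection procedure.

In this section $Q=\{v\ge0:Mv\le b\}$ is any nonempty polyhedron, where $M$ has $m$ rows. Let $c_j$ be the supremum of $M_jv-b_j$ over the $v\ge0$ that satisfy all other rows. Put $T_0=\{j:c_j>0\}$, $s_0=|T_0|$ and $c_g=\min_{j\in T_0}c_j$. From the sparse assumption of LW we retain the bound on the multipliers.

**Assumption C.1.** *There is an integer $K_L\ge1$ such that each $j\notin T_0$ has a row vector $\pi\ge0$, supported on $T_0$, with $\pi M\ge M_j$, $\pi b\le b_j$ and $\|\pi\|_1\le K_L$.*

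We observe an estimate $\widehat b$ and fix a tolerance $\lambda$. Given a positive integer $k$, discard row $j$ if the linear system

$$\pi\ge0,\quad \pi_j=0,\quad \|\pi\|_1\le k,\quad \pi M\ge M_j,\quad \pi\widehat b\le\widehat b_j+(1+k)\lambda \tag{4.1}$$

is feasible. Each row is tested against the full system. Let $\widehat{\mathcal I}_k$ be the set of remaining rows, and let $\widehat k$ minimize $2^k(|\widehat{\mathcal I}_k|+1)$.

**Theorem 3 (Recovery in general systems).** *Suppose that Assumption C.1 holds and $\|\widehat b-b\|_\infty\le\lambda$.*

*(1) If $k\ge K_L$ and $c_g>2(1+k)\lambda$, then $\widehat{\mathcal I}_k=T_0$.*

*(2) If $c_g>2(1+K_L+\log_2(s_0+1))\lambda$, then $\widehat{\mathcal I}_{\widehat k}\supset T_0$ and $|\widehat{\mathcal I}_{\widehat k}|<2^{K_L-1}(s_0+1)$.*

In LW, $K_L$ is an absolute constant. Part (1) removes $s_0$ from (1.1) and makes no false selections. Part (2) needs no knowledge of $K_L$ and replaces $s_0$ by its logarithm. The inclusions between feasible sets proved in their Theorem 2 use only $\widehat{\mathcal I}\supset T_0$ and the noise bound, so they carry over.

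When $\widehat b$ is a mean of $n$ bounded i.i.d. vectors, one can take $\lambda\asymp\sqrt{\log m/n}$. No procedure can work at a smaller order of separation.

**Proposition 1 (Lower bound).** *Let $d\ge3$, $m=d+\binom d2$ and $n\ge3\log m$. There is a family of models with a common $m\times d$ matrix $M$, with $K_L=1$, $s_0=d+1$ and $c_g=\frac12\sqrt{\log m/n}$, and with i.i.d. observations in $[0,2]^m$ of mean $b$, that has the following property. For every selector $\widehat{\mathcal I}$ and every $C\ge1$, some model in the family satisfies*
$$\Pr\big(T_0\subset\widehat{\mathcal I},\ |\widehat{\mathcal I}|\le Cs_0\big)\le2\sqrt C\,d^{-1/4}.$$

## 5. Selection under noise in the Core Determining Class problem.

For bipartite graphs, the separation condition can be removed altogether. Let $\widehat\mu_n$ be the empirical measure of $n$ i.i.d. outcomes drawn from $\mu$. Run Algorithm 1 on $\widehat\mu_n$ and call its output $\widehat Q$. Quantities with hats refer to $\widehat\mu_n$, and all others refer to $\mu$. Here $c_g=\min_{A\in\mathcal S_0}c_A$.

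**Theorem 4 (Selection without sparsity or separation).** *Let $0<\alpha<1$, $L=\log(3^{d+2}/\alpha)$ and $\delta\ge6L/n$. For every graph and every $\mu$, the following hold together with probability at least $1-\alpha$.*

*(1) $\widehat Q$ is defined by at most $s(\delta/2)+d$ inequalities.*

*(2) $d_H(\widehat Q,Q)\le\sqrt{L/(2n)}+4d(H_d+1)\delta$.*

*(3) If $\kappa_*\ge8\delta$, there is one block, and the selected class satisfies $\mathcal S_{4\delta}\subset\widehat{\mathcal S}_\delta\subset\mathcal S_{\delta/2}$.*

*(4) If $d\ge3$, $\kappa_*>0$ and $c_g\ge16\delta$, the selected class is exactly $\mathcal S_0$.*

**Comment 5.1.** Once $n\ge36Ld^2(H_d+1)^2$, we may take $\delta=\sqrt{L/n}/(d(H_d+1))$. The error in (2) is then at most $5\sqrt{L/n}$, which is the order of the noise bound alone. This sample size is polynomial in $d$ even when $s_0$ and $1/c_g$ are exponential, as in Example 1.

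**Comment 5.2.** With $\delta=6L/n$, part (4) requires $n\ge96L/c_g$. With $\lambda\asymp\sqrt{\log m/n}$, condition (1.1) requires $n\gg(K_Ls_0/c_g)^2\log m$. Part (4) is relevant when the support of $\mu$ is unknown. When the support is known, $\mathcal S_0$ can be found without data.

## 6. Conclusion.

In a well-connected model, the inequalities that are individually indispensable at accuracy $\delta$ are jointly sufficient at accuracy $O(\delta d\log d)$. This leads to a selection procedure for every bipartite graph, with finite-sample guarantees on both size and error.

The factor $d\log d$ is sharp for selection by separation. We have not shown that every efficient algorithm must lose it, or that the scale $\delta/d^2$ in the running time is necessary.

## 8. Appendix A: Proofs in Section 3.

We use three published results. In each, $h$ is a real function on the subsets of a finite set $S$, with $h(\emptyset)=0$, and

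$$B(h)=\{x\in\mathbb R^S:x(S)=h(S),\ x(X)\le h(X)\text{ for all }X\subset S\}.$$

**(F1)** (Fujishige, 1984). Suppose that $h(X)+h(Z)\ge h(X\cap Z)+h(X\cup Z)$ whenever $X\cap Z\ne\emptyset$ and $X\cup Z\ne S$. Then $B(h)\neq\emptyset$ if and only if every partition $\mathcal P$ of $S$ into $p\ge2$ parts satisfies
$$\sum_{Z\in\mathcal P}h(Z)\ge h(S)\qquad\text{and}\qquad\sum_{Z\in\mathcal P}h(S\setminus Z)\ge(p-1)h(S).$$

**(F2)** (Edmonds, 1970). If $h$ is submodular, then $\min_Xh(X)=\max_{x\in B(h)}\sum_u\min(x_u,0)$.

**(F3)** (Dilworth truncation; Schrijver, 2003, Chapter 48). For a rational submodular $h$ given by an evaluation oracle and a rational $\theta$, a partition of $S$ minimizing $\sum_{Z\in\mathcal P}(h(Z)-\theta)$ can be found in polynomial time.

The function $f$ is submodular. For a partition $\mathcal P$ of $S\subset\mathcal U$ into $p$ parts, counting the contribution of each outcome gives

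$$\sum_{Z\in\mathcal P}f(S\setminus Z)=(p-1)f(S)+\operatorname{cr}(\mathcal P), \tag{8.1}$$

$$\sum_{Z\in\mathcal P}f_S(Z)=f_S(S)+\operatorname{ex}_S(\mathcal P), \tag{8.2}$$

$$\sum_{Z\in\mathcal P}f(\mathcal U\setminus Z)=f(\mathcal U\setminus S)+(p-1)f(\mathcal U)+\operatorname{cr}_S(\mathcal P). \tag{8.3}$$

A vector $v$, viewed as a set function, satisfies the same identities with the last term omitted.

**Lemma 1.** *Let $S\ne\emptyset$ and $0\le t<\infty$.*

*(1) If $t\le\kappa(S)$, some $x\in\mathbb R^S$ has $x(S)=f(S)+t$ and $x(X)\le f(X)$ for all $X\subsetneq S$.*

*(2) If $t\le\omega(S)$, some $z\in\mathbb R^S$ has $z(S)=f_S(S)-t$ and $z(X)\le f_S(X)-t$ for all nonempty $X\subset S$.*

*(3) If $2t\le\kappa_S(S)$, some $q\in\mathbb R^S$ has $q(S)=f_S(S)$ and $q(X)\le f_S(X)-t$ for all nonempty $X\subsetneq S$.*

**Proof.** (1) Apply (F1) with $h=f$, except that $h(S)=f(S)+t$. The first condition holds because $\sum_Zf(Z)-f(S)\ge\operatorname{cr}(\mathcal P)\ge t$. By (8.1), the second condition is $\operatorname{cr}(\mathcal P)\ge(p-1)t$, which holds by assumption.

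(2) Apply (F1) with $h=f_S-t$ on nonempty sets. By (8.2), the first condition is $\operatorname{ex}_S(\mathcal P)\ge(p-1)t$, which holds by assumption. By (8.1) in the submodel, the second is $\operatorname{cr}_S(\mathcal P)\ge t$. This holds because, for any part $Z$,
$$\operatorname{cr}_S(\mathcal P)\ge\operatorname{ex}_S(\{Z,S\setminus Z\})\ge\omega(S).$$

(3) We have $\omega(S)\ge\kappa_S(S)$. Apply (1) and (2) in the submodel with $2t$ in place of $t$, and take $q=(x+z)/2$. □

**Proof of Theorem 1(1).** Let $K=\mathcal U\setminus A$, and let $v$ be feasible in Definition 2.2.

For a partition $\mathcal P$ of $A$ into $p\ge2$ parts, sum the inequalities for the sets $A\setminus Z$. By (8.1), $v(A)-f(A)\le\operatorname{cr}(\mathcal P)/(p-1)$.

For a partition $\mathcal P$ of $K$ into $p\ge2$ parts, sum the inequalities for the sets $A\cup Z$. The left sides add up to $(p-1)v(A)+f(\mathcal U)$. Since $f(A\cup Z)=f(A)+f_K(Z)$, identity (8.2) gives $v(A)-f(A)\le\operatorname{ex}_K(\mathcal P)/(p-1)$. Hence $c_A\le\min\{\kappa(A),\omega(K)\}$.

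Conversely, let $t\ge0$ be finite and at most this minimum. Define $v$ by Lemma 1(1) on $A$ and by Lemma 1(2) on $K$. Then $v(\mathcal U)=f(\mathcal U)$ and $v(A)=f(A)+t$. The inequalities for strict subsets of $A$ hold. For $X\subset A$ and nonempty $Z\subset K$,
$$v(X\cup Z)\le(f(X)+t)+(f_K(Z)-t)\le f(X\cup Z),$$
because no outcome inside $K$ meets $X$. So $v$ satisfies every inequality other than that of $A$, and $c_A\ge t$. □

**Lemma 2.** *The maximal solid subsets of a nonempty set $S$ form a partition $\mathcal K$ of $S$, and $\operatorname{cr}_S(\mathcal K)\le(|\mathcal K|-1)\delta$.*

**Proof.** If $S$ is not solid, the function $\operatorname{ex}_S(\mathcal P)-\delta(|\mathcal P|-1)$ on the partitions of $S$ has a minimizer $\mathcal P$ with at least two parts and value at most zero.

Suppose that a solid $K\subset S$ meets $p\ge2$ of its parts. Merging these parts lowers the contribution of the outcomes inside $K$ by more than $(p-1)\delta$, and raises the contribution of no outcome. This contradicts minimality. So every solid subset of $S$ lies in one part.

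Repeat the splitting within each part that is not solid. The final parts are solid, and every solid subset lies in one of them. They are therefore the maximal solid subsets.

Charge each outcome inside $S$ that crosses $\mathcal K$ to the first split that it crosses. It is inside the set being split at that time. A split into $p$ parts is thus charged at most $(p-1)\delta$, and these numbers sum to $(|\mathcal K|-1)\delta$. □

**Lemma 3.** *Suppose that $\kappa_*>2\delta$. Let $I$ be nonempty, and let $K$ be a maximal solid subset of $\mathcal U\setminus I$. If a partition $\mathcal P$ of $\mathcal U\setminus K$ has $j$ parts disjoint from $I$, then $\operatorname{cr}(\mathcal P)\ge j(\kappa_*-\delta)$.*

**Proof.** Assume $j\ge1$. Let $Z_1,\dots,Z_j$ be these parts and let $Z$ be their union. Since $K\cup Z$ misses $I$, the set $K$ is a maximal solid subset of $K\cup Z$. By Lemma 2, the maximal solid subsets of $K\cup Z$ form a partition $\mathcal K=\{K,W_1,\dots,W_r\}$ with $\operatorname{cr}_{K\cup Z}(\mathcal K)\le r\delta$.

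Consider the two partitions
$$\{\mathcal U\setminus Z,Z_1,\dots,Z_j\}\qquad\text{and}\qquad\{\mathcal U\setminus Z,W_1,\dots,W_r\}.$$
An outcome that crosses either of them meets $Z$, and there are three cases.

- If it is not inside $K\cup Z$, it crosses $\mathcal P$.
- If it is inside $K\cup Z$ and meets $K$, it crosses $\mathcal K$.
- If it is inside $Z$, it crosses $\mathcal P$ or $\mathcal K$.

Each of the two partitions therefore has crossing mass at most $\operatorname{cr}(\mathcal P)+r\delta$. With $k=\max(j,r)$, this gives $k\kappa_*\le\operatorname{cr}(\mathcal P)+k\delta$. □

The next lemma provides a potential that controls how errors accumulate. The measure $\ell$ is a fractional version of a spanning hypertree in the sense of Frank, Király and Kriesell (2003). A superscript $\ell$ means that $\ell$ replaces $\mu$.

**Lemma 4.** *If $\kappa_*>0$, there are a measure $\ell\le\mu/\kappa_*$ and a vector $q$ such that $\Psi=2(f^\ell-q)$ satisfies $\Psi(\mathcal U)=0$ and $1\le\Psi(A)\le2d$ for every proper $A$.*

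**Proof.** Among the measures $0\le\ell\le\mu/\kappa_*$ with $\kappa^\ell(\mathcal U)\ge1$, choose one of least total mass. Call a partition $\mathcal P$ of $\mathcal U$ *tight* if $\operatorname{cr}^\ell(\mathcal P)=|\mathcal P|-1$. The one-part partition is tight. By minimality, each outcome of positive $\ell$-mass crosses some tight partition.

Let $\mathcal P$ be a tight partition with the most parts. Suppose that an outcome of positive $\ell$-mass is inside a part $X$ of $\mathcal P$, and let $\mathcal P'$ be a tight partition that it crosses. Say that $p\ge2$ parts of $\mathcal P'$ meet $X$. Let $e$ be the $\ell$-mass of the outcomes inside $X$ that cross $\mathcal P'$.

Merging those $p$ parts of $\mathcal P'$ lowers its crossing mass by at least $e$. Since $\kappa^\ell(\mathcal U)\ge1$, it follows that $e\le p-1$. Now refine $\mathcal P$ by splitting $X$ along $\mathcal P'$. This adds $p-1$ parts and exactly $e$ to the crossing mass. The refinement is therefore tight, which contradicts the choice of $\mathcal P$.

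So all of $\ell$ crosses $\mathcal P$, and $\ell(\mathcal Y)=|\mathcal P|-1\le d$. Lemma 1(3), applied to $\ell$ with $t=1/2$, gives $q$ with $\Psi(\mathcal U)=0$ and $\Psi\ge1$ on proper sets. Finally,
$$\Psi(A)+\Psi(A^c)=2\operatorname{cr}^\ell(\{A,A^c\})\le2d.\qquad\square$$

**Proof of Theorem 1(2).** Let $v\in Q_{\mathcal S_\delta}$ and $g=v-f$. Put $\beta=(1-2\delta/\kappa_*)^{-1}$ and $\psi(k)=k(H_k-1)$. We prove by induction on $|A|$ that every proper $A$ satisfies

$$g(A)\le\beta\delta\,\Psi(A)+\beta^2\delta\,\psi(|A|). \tag{8.4}$$

The result follows, since the right side is at most $\beta^2\delta\,d(H_d+1)$.

*Case 1: $\kappa(A)>\beta\delta$.* This case includes singletons. Let $\mathcal K=\{K_1,\dots,K_r\}$ be the maximal solid subsets of $\mathcal U\setminus A$. We first show that each $\mathcal U\setminus K_i$ belongs to $\mathcal S_\delta$.

Take a partition $\mathcal P$ of $\mathcal U\setminus K_i$ with $p$ parts that meet $A$ and $j$ parts that do not, where $p+j\ge2$. Lemma 3 gives $\operatorname{cr}(\mathcal P)\ge j(\kappa_*-\delta)$. If $p=1$, this exceeds $j\delta$. If $p\ge2$, restricting $\mathcal P$ to $A$ also gives $\operatorname{cr}(\mathcal P)>(p-1)\beta\delta$. Average these two bounds with weights $2\delta/\kappa_*$ and $1/\beta$, which sum to one. We obtain
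$$\operatorname{cr}(\mathcal P)>2j\delta(1-\delta/\kappa_*)+(p-1)\delta\ge(p+j-1)\delta.$$
Thus $\kappa(\mathcal U\setminus K_i)>\delta$. Since $K_i$ is solid, Theorem 1(1) gives $\mathcal U\setminus K_i\in\mathcal S_\delta$.

By (8.3) and Lemma 2,
$$g(A)=\sum_ig(\mathcal U\setminus K_i)+\operatorname{cr}_{A^c}(\mathcal K)\le(r-1)\delta.$$
Applying (8.3) to $\ell\le\mu/\kappa_*$ gives
$$r\le\sum_i\Psi(\mathcal U\setminus K_i)\le\Psi(A)+2(r-1)\delta/\kappa_*.$$
Hence $r-1\le\beta\Psi(A)$, and (8.4) follows.

*Case 2: $\kappa(A)\le\beta\delta$.* Let $\mathcal P$ attain $\kappa(A)$, and put $p=|\mathcal P|$ and $a=|A|$. Applying (8.1) to $\mu$ and to $\ell$ gives
$$g(A)\le\frac1{p-1}\sum_{Z\in\mathcal P}g(A\setminus Z)+\beta\delta,\qquad \frac1{p-1}\sum_{Z\in\mathcal P}\Psi(A\setminus Z)\le\Psi(A)+\frac{2\beta\delta}{\kappa_*}.$$
The sets $A\setminus Z$ have sizes between $1$ and $a-1$, and their sizes sum to $(p-1)a$. So
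$$\frac1{p-1}\sum_{Z\in\mathcal P}\psi(|A\setminus Z|)\le a(H_{a-1}-1)=\psi(a)-1.$$
The induction hypothesis now yields
$$g(A)\le\beta\delta\,\Psi(A)+\beta^2\delta\,\psi(a)+\beta\delta-\beta^2\delta(1-2\delta/\kappa_*).$$
The last two terms cancel. □

**Proof of Theorem 1(3).** Write $\mathcal U=\{o\}\cup V$ with $|V|=k=d-1$. Use three kinds of outcomes.

- For each $u\in V$, an outcome with neighbors $\{o,u\}$ has mass $1/(2d)$.
- For each $N\subset V$ with $|N|\ge2$, an outcome with neighbors $N$ has mass $\delta\int_0^1x^{|N|-2}(1-x)^{k-|N|}dx$. These integrals are the merger rates of the coalescent of Bolthausen and Sznitman (1998).
- An outcome with the single neighbor $o$ has the remaining mass, which exceeds $1/2$ for small $\delta$.

The outcomes of the first kind form a spanning tree on $\mathcal U$, so $\kappa_*\ge1/(2d)$.

Let $A\subset V$ have $a\ge2$ elements. Its partition into singletons has crossing mass
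$$\delta\int_0^1\frac{\Pr(\operatorname{Bin}(a,x)\ge2)}{x^2}\,dx=\delta\sum_{i=2}^a\int_0^1(i-1)(1-x)^{i-2}dx=(a-1)\delta.$$
So $\kappa(A)\le\delta$ and $A\notin\mathcal S_\delta$.

Set $v(u)=f(\{u\})$ for $u\in V$ and $v(o)=1-v(V)$. The inequalities for singletons in $V$ hold. If $o\in A$, then $v(A)=1-v(A^c)\le1-f(A^c)\le f(A)$. Hence $v\in Q_{\mathcal S_\delta}$. On the other hand,
$$v(V)-f(V)=\delta\int_0^1\frac{\mathbb E(\operatorname{Bin}(k,x)-1)_+}{x^2}\,dx=\delta\sum_{i=2}^k\int_0^1\frac{1-(1-x)^{i-1}}x\,dx.$$
This equals $\delta\sum_{i=1}^{k-1}H_i=k(H_k-1)\delta$. For small $\delta$ we also have $v\ge0$, so imposing the sign constraints would not help. □

**Lemma 5.** *Let $\theta\ge0$. Partition $\mathcal U$ into blocks such that $\kappa_P(P)>2\theta$ for every block $P$. Then $\sum_P|\mathcal S_\theta(P)|\le s(\theta)$.*

**Proof.** Fix a block $P$ and a set $C\in\mathcal S_\theta(P)$. Choose $t>\theta$ that is at most the separation of $C$ in the submodel on $P$, and such that $2t\le\kappa_R(R)$ for every block $R$.

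The proof of Theorem 1(1) gives a vector $v^P$ on $P$, with total $f_P(P)$, that violates the inequality for $C$ by $t$ and satisfies all other inequalities of the submodel. On every other block $R$, let $v^R$ be the vector of Lemma 1(3).

Assign the mass of each outcome that is not inside a block to one of its neighbors, chosen in $C$ whenever possible. Add these masses to the block vectors and call the result $v$. Then $v(\mathcal U)=f(\mathcal U)$ and $v(C)=f(C)+t$. Every $\theta$-determining class must therefore contain a set $D$ with $v(D)>f(D)$.

For every $D$,
$$v(D)-f(D)\le\sum_R\big(v^R(D\cap R)-f_R(D\cap R)\big).$$
A term is positive only if $R=P$ and $D\cap P=C$, in which case it equals $t$. Any other block that $D$ splits contributes at most $-t$. So a violated set $D$ splits only the block $P$, and $D\cap P=C$. Different pairs $(P,C)$ thus require different members of the class. □

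**Proof of Theorem 2.** (1) After Step 1, every block has $\kappa_P(P)\ge4\delta$. Each member of $\mathcal F_P$ has a solid complement in $P$, so $\mathcal C_P\subset\mathcal S_\delta(P)$ by Theorem 1(1).

Conversely, let $A\in\mathcal S_\delta(P)$. For any nonempty $I\subset A$, the solid set $P\setminus A$ lies in a maximal solid subset of $P\setminus I$. So $\operatorname{Close}(I)$ contains a set $J$ with $I\subset J\subset A$. In particular, $\mathcal F_P$ contains a nonempty subset of $A$. Let $J$ be a largest one.

If $J\ne A$, then $\operatorname{cr}_P(\{J,A\setminus J\})>\delta$. Hence some $u\in A\setminus J$ passes the test in Step 2, and $\operatorname{Close}(J\cup\{u\})$ contains a larger subset of $A$. This is a contradiction, so $J=A$. Thus $\mathcal C_P=\mathcal S_\delta(P)$. Lemma 5 gives the size bound, since there are at most $d$ blocks.

(2) A split into $p$ parts in Step 1 is crossed by mass less than $4\delta(p-1)$ among the outcomes inside the block being split. The outcomes not inside a final block therefore have mass at most $4d\delta$. This gives the bounds on $\widetilde f$.

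We can write $\widetilde f(A)=\sum_Pf_P(A\cap P)+w(A)$, where the vector $w$ records the outcomes modified in Step 3. Let $v\in\widetilde Q$. The numbers $\widetilde f(P)$ sum to one, so the block inequalities hold with equality. Apply Theorem 1(2) to $v-w$ on each block with at least two elements, and sum over the blocks. This gives
$$v(A)\le\widetilde f(A)+4d(H_d+1)\delta\qquad\text{for all }A.$$
Hence $\widetilde Q\subset Q\oplus4d(H_d+1)\delta$. If $Q'$ is the polytope of the modified graph, then also $Q'\subset\widetilde Q$ and $Q\subset Q'\oplus4d\delta$.

By (F2) with $h=f-v$, in every model

$$\text{each }v\in Q\oplus\varepsilon\text{ lies within total variation }\varepsilon\text{ of }Q. \tag{8.5}$$

Indeed, a maximizer $x$ in (F2) satisfies $v+x\in Q$ and $x(\mathcal U)=0$, and its negative part has mass at most $\varepsilon$. Applying (8.5) to $Q$ and to $Q'$ proves (2).

(3) We claim that every two-part partition of every $J\in\mathcal F_P$ has $\operatorname{cr}_P>\delta/d$. Singletons have this property vacuously. It passes from $J$ to $J\cup\{u\}$ by the test in Step 2. It also passes from $I$ to each member of $\operatorname{Close}(I)$. Indeed, a two-part partition either splits $I$ or has a part disjoint from $I$, and in the second case Lemma 3 in the submodel gives crossing mass at least $3\delta$. This proves the claim.

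It follows that $\kappa_P(J)>\delta/d^2$, so $\mathcal F_P\subset\mathcal S_{\delta/d^2}(P)$. By Lemma 5, the search processes at most $s(\delta/d^2)$ sets in total. Each needs at most $d$ evaluations of $\operatorname{Close}$.

By (8.1) and (8.2), both $\operatorname{cr}_P(\mathcal P)-\theta(|\mathcal P|-1)$ and $\operatorname{ex}_S(\mathcal P)-\theta(|\mathcal P|-1)$ can be minimized by (F3). With $\theta=4\delta$ this implements Step 1.

For Step 2, let $D$ be a common denominator of $\delta$ and the masses, and take $\theta=\delta+1/(Dd)$. No ratio in Definition 2.3 lies in $(\delta,\theta]$. So the minimum is negative exactly when the corresponding connectivity is at most $\delta$, and the solid sets at levels $\delta$ and $\theta$ coincide. This implements the test $\kappa_P(J)>\delta$ and the recursion of Lemma 2 in polynomial time. □

## 9. Appendix B: Proofs in Sections 4 and 5.

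**Proof of Theorem 3.** Let $j\notin T_0$ and $k\ge K_L$. The vector of Assumption C.1 satisfies $\pi\widehat b\le b_j+k\lambda\le\widehat b_j+(1+k)\lambda$, so it solves (4.1). Hence $\widehat{\mathcal I}_k\subset T_0$.

Now let $k$ be arbitrary, and suppose that $\pi$ solves (4.1) for row $j$. Every $v\ge0$ that satisfies the other rows has
$$M_jv\le\pi Mv\le\pi b\le b_j+2(1+k)\lambda.$$
So $T_0\subset\widehat{\mathcal I}_k$ whenever $c_g>2(1+k)\lambda$. This proves (1).

For (2), comparison with $k=K_L$ gives
$$2^{\widehat k}(|\widehat{\mathcal I}_{\widehat k}|+1)\le2^{K_L}(s_0+1).$$
Since $\widehat k\ge1$, this yields the size bound. It also yields $\widehat k\le K_L+\log_2(s_0+1)$, so $T_0\subset\widehat{\mathcal I}_{\widehat k}$ by the previous paragraph. □

**Proof of Proposition 1.** Put $c=\frac12\sqrt{\log m/n}\le1/3$. Use the rows $v_i\le1$ for $1\le i\le d$ and the rows $(v_i+v_j)/2\le b_{ij}$ for all pairs. For each pair $e$, model $e$ has $b_e=1-c$ and all other right-hand sides equal to one.

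Row $e$ has separation $c$. Each row $v_i\le1$ has separation at least $1-2c\ge c$, as is seen by setting $v_i=2(1-c)$ and all other coordinates to zero. Every other row is the average of two coordinate rows. So $K_L$, $s_0$ and $c_g$ are as stated.

Let each observation have independent coordinates in $\{0,2\}$ with mean $b$. Write $\Pr_e$ for the law of the sample in model $e$, and $\Pr_0$ for the law when all means equal one. The likelihood ratio has second moment $(1+c^2)^n\le m^{1/4}\le\sqrt d$ under $\Pr_0$.

Let $E_e=\{e\in\widehat{\mathcal I},\ |\widehat{\mathcal I}|\le Cs_0\}$. Then $\sum_e\Pr_0(E_e)\le C(d+1)$, so some $e$ has $\Pr_0(E_e)\le4C/d$. By the Cauchy–Schwarz inequality, $\Pr_e(E_e)^2\le4C/\sqrt d$. □

**Proof of Theorem 4.** Let $\overline X$ be the mean of $n$ i.i.d. variables in $[0,1]$. Chernoff's bounds give
$$\Pr(\overline X\ge\theta)\le e^{-n\theta/6}\ \text{ if }\mathbb E\overline X\le\theta/2,\qquad \Pr(\overline X\le\theta)\le e^{-n\theta/4}\ \text{ if }\mathbb E\overline X\ge2\theta.$$
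Put $\rho=3^de^{-L}=\alpha/9$. We use four events.

(a) For all nonempty $C\subsetneq P\subset\mathcal U$ and all nonempty $K$,
$$\widehat\kappa_P(C)>\delta\Rightarrow\kappa_P(C)>\delta/2,\qquad \widehat\omega(K)>\delta\Rightarrow\omega(K)>\delta/2,$$
$$\widehat\kappa_P(P)\ge4\delta\Rightarrow\kappa_P(P)>2\delta.$$
For each implication whose conclusion is false, fix a partition attaining the population minimum. Its empirical ratio is a mean of variables in $[0,1]$, and it bounds the empirical minimum from above. Each implication therefore fails with probability at most $e^{-L}$. There are at most $2\cdot3^d$ of them, so (a) fails with probability at most $2\rho$.

(b) For each $\theta\in\{\delta,4\delta\}$ and each partition $\mathcal P$ of a subset of $\mathcal U$ into $p\ge2$ parts,
$$\operatorname{cr}(\mathcal P)\ge2(p-1)\theta\ \Rightarrow\ \widehat{\operatorname{cr}}(\mathcal P)>(p-1)\theta.$$
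There are at most $(p+1)^d\le3^{d(p-1)}$ such partitions with $p$ parts. So (b) fails with probability at most $2\sum_{p\ge2}\rho^{p-1}\le4\rho$.

(c) For each two-part partition $\mathcal P$ of each set $K$, the inequality $\operatorname{cr}_K(\mathcal P)\ge4\delta$ implies $\widehat{\operatorname{cr}}_K(\mathcal P)>2\delta$. This fails with probability at most $\rho$.

(d) $\max_A|\widehat f(A)-f(A)|\le\sqrt{L/(2n)}$. By Hoeffding's inequality, this fails with probability at most $2\rho$.

All four events hold with probability at least $1-\alpha$. We assume them from now on.

(1) By (a), every block found from the data has $\kappa_P(P)>2\delta$. By (a) and Theorem 1(1), $\widehat{\mathcal S}_\delta(P)\subset\mathcal S_{\delta/2}(P)$. Apply Lemma 5 to $\mu$ with $\theta=\delta/2$, and add the at most $d$ block inequalities.

(2) By (d) and (8.5), the polytopes of $\mu$ and $\widehat\mu_n$ are within Hausdorff distance $\sqrt{L/(2n)}$. Add the bound of Theorem 2(2) for $\widehat\mu_n$.

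(3) By (b), $\widehat\kappa(\mathcal U)>4\delta$, so there is one block. The inclusion $\widehat{\mathcal S}_\delta\subset\mathcal S_{\delta/2}$ was shown in (1).

Let $A\in\mathcal S_{4\delta}$ and $K=\mathcal U\setminus A$. By (b), $\widehat\kappa(A)>\delta$. For a partition $\mathcal P$ of $K$ into $p\ge2$ parts, use (c) and the inequality $k-1\ge k/2$ for $k\ge2$ to obtain
$$\widehat{\operatorname{ex}}_K(\mathcal P)\ge\frac12\sum_{Z\in\mathcal P}\widehat{\operatorname{cr}}_K(\{Z,K\setminus Z\})>p\delta.$$
So $\widehat\omega(K)>\delta$, and $A\in\widehat{\mathcal S}_\delta$.

(4) Here $\mathcal S_{4\delta}=\mathcal S_{\delta/2}=\mathcal S_0$. By (3), it suffices to show that $\kappa_*\ge c_g/2$.

Join two events when they share an outcome of positive mass. This graph is connected because $\kappa_*>0$. It therefore has at least two vertices $u$ whose removal leaves it connected. For each of them, $\mathcal U\setminus\{u\}\in\mathcal S_0$, and hence $\kappa(\mathcal U\setminus\{u\})\ge c_g$.

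Take a partition of $\mathcal U$ into $p\ge2$ parts. If $p\ge3$, removing such a vertex leaves at least $p-1$ parts, so the crossing mass is at least $(p-2)c_g\ge(p-1)c_g/2$. If $p=2$, then since $d\ge3$, one of the two vertices is not a part by itself. Removing it leaves two parts, so the crossing mass is at least $c_g$. Thus $\kappa_*\ge c_g/2$. □
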